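\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm,enumitem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Coding Theorem for the Age of Incorrect Information of Large Symmetric Markov Sources Under a Resource Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Age of Incorrect Information (AoII) is usually minimized over transmission schedules, with the decoding probabilities given in advance. This paper minimizes it over the code and the estimator as well. An $N$-ary symmetric Markov source, which keeps its value with probability $\alpha$, is tracked over a discrete memoryless channel with positive capacity and full feedback, using at most a fraction $R$ of the slots. The encoder and the estimator are arbitrary causal maps. The decision to transmit may depend on the channel outputs, the change times of the source and the AoII, but not otherwise on the source value. Let $\gamma$ solve $\gamma C_{1/(1-\gamma)}=\ln(1/\alpha)$, where $C_s$ is the R\'enyi capacity, with $\gamma=1$ if there is no solution. We prove a non-asymptotic lower bound on the whole distribution of the AoII. For fixed $R$, as $N\to\infty$ with $(1-\alpha)\ln\ln N\to0$, a threshold policy with incremental redundancy attains the bound for every non-decreasing penalty with the doubling property. This gives the minimum average AoII in closed form. For $R=1$ it is $(1+o(1))(N^\gamma-1-\gamma\ln N)/(1-\alpha)$. For fixed $\alpha$, the minimum is $\min\{N,N^\gamma/R\}$ within a factor $O(\ln N)$. Below an explicit critical value of $\alpha$, no code improves on blind guessing by more than a constant factor.
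\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{remote} monitor is useful only while it agrees with the process that it follows, and long disagreements usually do more harm than short ones. The Age of Information (AoI)~\cite{aoi} measures how old the monitor's knowledge is, whether or not that knowledge is still valid. The Age of Incorrect Information (AoII)~\cite{aoii} measures instead the time since the monitor was last right. A basic question about this metric is how small it can be made for a given source, channel and transmission budget.

Most of the literature treats the scheduling part of this question. Threshold policies for a symmetric Markov source and a link that loses packets were derived in~\cite{aoii}, and random delays were studied in~\cite{delay}. Our starting point is the work of Bountrogiannis, Ephremides, Tsakalides and Tzagkarakis~\cite{harq}, who brought hybrid automatic repeat request (HARQ) into the problem. In their model the receiver accumulates redundancy about the current source value and loses it when the source changes. They obtain a randomized threshold policy under a resource constraint, and they identify sources for which transmitting is useless. Later studies consider general Markov sources~\cite{multi,harq2} and pull-based monitoring~\cite{pull1,pull2}. In~\cite{vlsf}, the feedback times of a variable-length code for the Gaussian channel are optimized numerically.

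All of these works take the decoding probabilities, or the delay distribution, as given. These quantities are consequences of a code. The model of~\cite{harq} shows why the choice of code is not obvious: decoding competes with the next change of the source, so a small chance of decoding early may be worth more than a short mean delay. It is also unclear whether the architecture itself loses anything. Another system might send most of a message ahead of the threshold, abandon transmissions that start badly, or try several estimates in turn.

For the AoI, coding has been studied in~\cite{erasure,arafa,najm}, among others. For real-time tracking with an additive distortion, the structure of optimal causal codes is classical~\cite{walrand}. We know of no earlier converse for the AoII that covers all codes over a general noisy channel.

In this work we prove such a converse, together with an asymptotically matching scheme. The source is that of~\cite{harq}: it has $N$ values and keeps its value with probability $\alpha$. The channel is any discrete memoryless channel (DMC) of positive capacity, and at most a fraction $R$ of the slots may be used. As in~\cite{harq}, the pattern of idle slots may not be used to describe the source value. The results depend on the channel through an exponent $\gamma$, defined by a R\'enyi capacity whose order is set by the source. They are as follows.
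\begin{itemize}[leftmargin=*]
\item The AoII of every scheme stochastically dominates, after scaling, that of a threshold policy on an ideal link with an explicit constant delay (Theorem~\ref{thm:converse}). The bound is non-asymptotic and applies to all non-decreasing penalties at once.
\item For fixed $R$, as $N\to\infty$ with $(1-\alpha)\ln\ln N\to0$, we determine the minimum average AoII up to a factor $1+o(1)$ (Theorem~\ref{thm:main}). The time needed to describe a value may be much shorter than, comparable to, or much longer than the time between changes. One threshold HARQ scheme is asymptotically optimal in this regime for all non-decreasing penalties with the doubling property, including all powers of the AoII.
\item If in addition $R=1$ and $1-\alpha=N^{-o(1)}$, the same average AoII is reached without feedback or control signalling (Proposition~\ref{prop:nofb}).
\item For fixed $\alpha$ and large $N$, the minimum average AoII is $\min\{N,N^\gamma/R\}$ within a factor $O(\ln N)$. Below a critical value of $\alpha$ it is of order $N$, as it is without communication (Theorem~\ref{thm:fixed}).
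\end{itemize}

Several ingredients come from earlier work. R\'enyi capacities of order above one describe correct decoding at rates above capacity~\cite{arimoto,dueck,csiszar}, also with feedback~\cite{pv}, and they appear in a recent converse for variable-length codes~\cite{yavas}. Lemma~\ref{lem:list} adapts Arimoto's argument to stopping times and lists. The delivery of a single message over a noiseless link before a geometric deadline was related to R\'enyi entropy in~\cite{baer}. Our decoder is a tilted form of the threshold decoder in~\cite{ppv}, and the unconstrained ideal link leads to Adams' formula for the wait for a gap in traffic~\cite{adams}. The main new steps are a restart argument that bounds the number of transmissions per delivery, and a renewal inequality that turns two bounds on a single delivery into a bound on the AoII distribution.

Section~\ref{sec:problem} defines the problem. Section~\ref{sec:structure} states the converse, and Section~\ref{sec:optimal} gives the matching scheme and the main theorem. Section~\ref{sec:proofs} proves the converse, while the results of Section~\ref{sec:optimal} are proved in the Appendix. Section~\ref{sec:numerical} evaluates the formulas and Section~\ref{sec:conclusion} concludes.

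\section{Problem Definition}\label{sec:problem}

\subsection{Communication Model}

A transmitter observes a source $X_t$ and is connected to a monitor by a DMC $W(z|u)$ with finite alphabets and Shannon capacity $C>0$. Outputs that never occur are removed, and logarithms are natural. A transmission is one channel use and takes one slot.

Both terminals share a \emph{public history}. It initially contains $X_0$ and unlimited common randomness, and $\hat X_0=X_0$. Each slot $t$ proceeds as follows.
\begin{enumerate}[leftmargin=*]
\item The source takes the value $X_t$. For $t\ge1$, the flag $\one\{X_t\ne X_{t-1}\}$ becomes public.
\item The monitor chooses its estimate $\hat X_t$ as a function of the public history. The flag $\one\{\hat X_t=X_t\}$ becomes public.
\item The action $y_t=0$ (wait) or $y_t=1$ (transmit) is chosen as a function of the public history.
\item If $y_t=1$, the channel input is chosen as a function of the public history and of $X_0,\dots,X_t$. The channel output becomes public.
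\end{enumerate}
A \emph{scheme} $\pi$ is any choice of these functions. Its AoII is
\begin{equation}
\delta_t\triangleq t-\max\{t'\le t:\hat X_{t'}=X_{t'}\}.
\end{equation}
The two flags play the roles of the new-data indicator and the ideal error detection of HARQ. Granting them, along with full output feedback, only strengthens the converse.

\begin{remark}\label{rem:silence}
Step~3 allows the action to depend on the AoII and the packet count, as in~\cite{harq}, and on all channel outputs. It excludes the use of silence to encode the source value. For $R=1$ this is no restriction, because silence can be included in $W$ as an extra input letter. For $R<1$ it is an assumption of the model.
\end{remark}

\subsection{Source Model}

The source is a symmetric Markov chain with $N\ge3$ states. It keeps its value with probability $\alpha\in(0,1)$ and otherwise moves to one of the other $N-1$ values uniformly. We write
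\begin{equation}
\eps\triangleq1-\alpha,\qquad\lambda\triangleq\ln(1/\alpha).
\end{equation}
An \emph{epoch} is a maximal run of slots with the same source value. Epoch lengths are independent copies of a variable $H$ with $P(H>j)=\alpha^j$ for $j\ge0$. We set $\alpha^\infty=0$ and $(a)_+=\max\{a,0\}$.

\subsection{Mathematical Formulation}

\subsubsection{The Optimization Problem}
A \emph{penalty} is a non-decreasing function $f$ on the non-negative integers with $f(0)=0$.

\begin{definition}[Main Problem]
The value $J_f^*$ is the infimum of
\begin{equation}\label{eq:problem}
J_f(\pi)\triangleq\limsup_{T\to\infty}\frac1T\sum_{t<T}E_\pi f(\delta_t)
\quad\text{subject to}\quad
\limsup_{T\to\infty}\frac1T\sum_{t<T}E_\pi y_t\le R,
\end{equation}
where $R\in(0,1]$. For $f(\delta)=\delta$ we write $J(\pi)$ and $J^*$.
\end{definition}

\subsubsection{The Channel Exponent}
The R\'enyi capacity of order $s>1$ is
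\begin{equation}\label{eq:renyi}
C_s\triangleq\frac{s}{s-1}\ln\max_p\sum_z\Big(\sum_up(u)W(z|u)^s\Big)^{1/s},
\end{equation}
where $p$ ranges over input distributions. It is continuous and non-decreasing in $s$, with limits $C$ as $s\downarrow1$ and $C_\infty=\ln\sum_z\max_uW(z|u)$ as $s\to\infty$~\cite{csiszar,nakiboglu}. Put $\alpha_c\triangleq e^{-C_\infty}$.

\begin{definition}
If $\alpha>\alpha_c$, the exponent $\gamma\in(0,1)$ is the unique solution of
\begin{equation}\label{eq:gamma}
\gamma\,C_{1/(1-\gamma)}=\lambda .
\end{equation}
If $\alpha\le\alpha_c$, then $\gamma=1$.
\end{definition}

Thus $\lambda/\gamma\ge C$ always, and $\lambda/\gamma\le C_\infty$ when $\alpha>\alpha_c$.

\subsubsection{The Ideal Link}
Our benchmark is a continuous-time system in which the source changes at rate one and never returns to an old value. A value is delivered after $x>0$ time units of transmission, and each change restarts the transmission. Let $B_x$ be the total transmission time until a delivery. Once the monitor becomes wrong, the transmitter waits for a time $w\ge0$ and then transmits until a delivery. For $L=e^x+w$, define
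\begin{equation}\label{eq:Psi}
G_{x,L}(d)\triangleq\frac{E(w+B_x-d)_+}{L},\qquad
\Psi(x,L)\triangleq\frac{(L-1)^2+e^{2x}-2xe^x-1}{2L}.
\end{equation}
By Lemma~\ref{lem:ideal} below and the renewal--reward theorem, $L$ is the mean time between deliveries, $G_{x,L}(d)$ is the fraction of time with AoII above $d\ge0$, and $\Psi(x,L)$ is the average AoII.

\section{Structural Results for Arbitrary Schemes}\label{sec:structure}

The proofs for this section are collected in Section~\ref{sec:proofs}. We begin with two elementary lemmas. Write $\psi(x)\triangleq1-(1+x)e^{-x}$.

\begin{lemma}\label{lem:ideal}
We have $EB_x=e^x-1$ and $EB_x^2=2e^{2x}\psi(x)\le2(e^x-1)^2$. The function $G=G_{x,L}$ is non-increasing, and its integral over $[0,\infty)$ is $\Psi(x,L)$. It satisfies $G(d)\ge1-(1+d)/L$, with equality for $0\le d\le w+x$, and
\begin{equation}\label{eq:renewal}
G(d)=\int_0^xe^{-h}G(d-h)\,dh\qquad\text{for }d>w+x .
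\end{equation}
\end{lemma}

\begin{lemma}\label{lem:center}
Let $\alpha>\alpha_c$ and $s=1/(1-\gamma)$, and let $p$ attain the maximum in~\eqref{eq:renyi}. Define
\begin{equation}\label{eq:xi}
q(z)\triangleq\alpha\Big(\sum_up(u)W(z|u)^s\Big)^{1/s},\qquad
\xi(u,z)\triangleq s\ln\frac{\alpha W(z|u)}{q(z)} .
\end{equation}
Then $q$ is a strictly positive distribution, and
\begin{equation}\label{eq:kkt}
\sum_zq(z)e^{\xi(u,z)}\le1\ \text{ for all }u,\qquad
\sum_up(u)e^{\xi(u,z)}=1\ \text{ for all }z .
\end{equation}
Moreover, $|\xi(u,z)|\le sK_W$ whenever $W(z|u)>0$, where $K_W$ depends only on $W$.
\end{lemma}

The next lemma limits the chance of finding a message before a geometric deadline. For $m\ge1$, put
\begin{equation}\label{eq:xm}
\chi(m)\triangleq\gamma\Big(\ln\frac{N}{6m\ln N}-\frac1C\Big),\qquad
x_1\triangleq\chi(1),\qquad x_2\triangleq\chi(1/\eps).
\end{equation}

\begin{lemma}\label{lem:list}
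Let $V$ be uniform on a set of at least $N/3$ values and independent of the common randomness $\omega$. Send $V$ over $W$ with any feedback encoder, producing outputs $Z_1,Z_2,\dots$. For $k\ge0$, let $\mathcal L_k$ be a list determined by $(\omega,Z_1,\dots,Z_k)$, with $|\mathcal L_k|\le\Gamma_k(\omega)$ and $E\Gamma_k\le m$. Then $\nu=\inf\{k:V\in\mathcal L_k\}$ satisfies $E\alpha^\nu\le e^{-\chi(m)}$.
\end{lemma}

Now fix a scheme and a slot $r\ge1$. Condition on the common randomness, on everything that happened before slot $r$, and on a change at $r$. The \emph{frozen run} is the continuation in which the source keeps the value $X_r$ forever. In this run, let
\begin{equation}
\tau_r\triangleq\inf\{j\ge0:\hat X_{r+j}=X_r\},\qquad
c_r\triangleq\sum_{j<\tau_r}\alpha^jy_{r+j}.
\end{equation}
By causality, the real run agrees with the frozen run until the next change, whose time is independent of the frozen run. Hence $E\alpha^{\tau_r}$ is the probability that the monitor is right at some slot of the epoch. Likewise, $Ec_r$ is the mean number of transmissions made in the epoch before any such slot.

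\begin{proposition}\label{prop:epoch}
For every scheme and every past,
\begin{equation}\label{eq:epochA}
E\alpha^{\tau_r}\le e^{-x_1},
\end{equation}
and, if $x_2>0$,
\begin{equation}\label{eq:epochB}
E\alpha^{\tau_r}\le\frac{\eps\,Ec_r}{e^{x_2}-1}+\frac{3}{\eps(N-1)} .
\end{equation}
If $\alpha<\alpha_c$, then~\eqref{eq:epochA} also holds with $x_1$ replaced by $x_0\triangleq\ln[(N-1)(1-\alpha/\alpha_c)]$.
\end{proposition}

Inequality~\eqref{eq:epochB} limits what can be saved by abandoning unpromising transmissions. Together, the two inequalities control the entire AoII distribution.

\begin{theorem}\label{thm:converse}
Suppose that $x_1>0$, and define $L_1$ by
\begin{equation}\label{eq:L1}
\frac1{L_1}=\min\Big\{e^{-x_1},\ \frac{R}{e^{x_2}-1}+\frac3{\eps(N-1)}\Big\},
\end{equation}
omitting the second entry if $x_2\le0$. Every scheme that meets the constraint in~\eqref{eq:problem} satisfies
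\begin{equation}\label{eq:dominance}
\liminf_{T\to\infty}\frac1T\sum_{t<T}P(\lambda\delta_t>d)\ge G_{x_1,L_1}(d)\qquad\text{for all }d\ge0 .
\end{equation}
Consequently, for every penalty $f$,
\begin{equation}\label{eq:lower}
J_f^*\ge\sum_{k\ge0}\big(f(k+1)-f(k)\big)G_{x_1,L_1}(\lambda k),
\qquad J^*\ge\frac{\Psi(x_1,L_1)}{\lambda}.
\end{equation}
If $\alpha<\alpha_c$, the theorem also holds with $x_0$ in place of $x_1$ throughout.
\end{theorem}

\section{Asymptotically Optimal Scheme for the Constrained Problem}\label{sec:optimal}

Let $\alpha>\alpha_c$, and take $p$ and $\xi$ from Lemma~\ref{lem:center}.

\begin{definition}[Threshold HARQ Scheme $\pi_\eta$]\label{def:scheme}
Fix $\eta\in(0,1)$ and put $\ell=\ln(N/\eta)$. Transmission takes place in rounds.
\begin{itemize}[leftmargin=*]
\item Each round uses a fresh codebook $\{u_j(v):j\ge1,\ 1\le v\le N\}$ with independent entries of law $p$. In the $j$-th slot of the round, the transmitter sends the $j$-th symbol of the codeword of the current source value.
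\item The monitor keeps the scores $S_j(v)=\sum_{i\le j}\xi(u_i(v),Z_i)$. When some score first reaches $\ell$, the monitor adopts a value with such a score in the next slot. At all other times it holds its estimate.
\item A round ends at the first slot in which a value is adopted or the source changes. It succeeds if the source has not changed and the adopted value is right. After a failure, a new round starts in the same slot. Let $B$ be the total number of transmissions until a success.
\item After a success, and at $t=0$, the transmitter waits for the next change. It starts a round $A$ slots after that change. Here $A$ is drawn afresh from $\{\lfloor\bar A\rfloor,\lceil\bar A\rceil\}$ with mean $\bar A=(EB/R-EB-1/\eps)_+$.
\end{itemize}
\end{definition}

The transmission rate of $\pi_\eta$ is $EB/(1/\eps+\bar A+EB)\le R$. Let $\delta_t'$ be zero from a success, or from $t=0$, until the next change, and let it increase by one in every other slot. This is the AoII with accidental agreements ignored, so $\delta_t'\ge\delta_t$. The scheme transmits exactly when $\delta_t'>A$. It therefore mixes two adjacent thresholds, as does the policy of~\cite{harq}.

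\begin{theorem}\label{thm:main}
Fix $W$ and $R\in(0,1]$. Let $N\to\infty$, and let $\alpha=\alpha_N$ satisfy $(1-\alpha)\ln\ln N\to0$. Put
\begin{equation}
x=\gamma\ln N,\qquad L=\max\Big\{N^\gamma,\ \frac{N^\gamma-1}{R}\Big\},\qquad\eta=\frac1{\ln N}.
\end{equation}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The minimum average AoII is
\begin{equation}\label{eq:main}
J^*=(1+o(1))\,\frac{\Psi(x,L)}{1-\alpha}
=(1+o(1))\,\frac{(L-1)^2+N^{2\gamma}-2\gamma N^\gamma\ln N-1}{2(1-\alpha)L},
\end{equation}
and $J(\pi_\eta)/J^*\to1$.
\item Let $f$ be any fixed penalty with $f(1)>0$ and the doubling property, namely $f(2k)\le K_ff(k)$ for some constant $K_f$ and all $k\ge1$. Then $J_f(\pi_\eta)/J_f^*\to1$.
\end{enumerate}
\end{theorem}

For $R=1$, formula~\eqref{eq:main} reads
\begin{equation}\label{eq:R1}
J^*=(1+o(1))\,\frac{N^\gamma-1-\gamma\ln N}{1-\alpha}.
\end{equation}
Since $x/\lambda=(\ln N)/C_{1/(1-\gamma)}$, the theorem says that the noisy channel is worth as much as an ideal link of rate $C_{1/(1-\gamma)}$. If $(1-\alpha)\ln N$ stays bounded, this rate may be replaced by $C$ without changing~\eqref{eq:main}. In general it may not, because the difference between the two rates is multiplied by a large factor in the exponent. For sufficiently fast sources, deliveries come mainly from stretches in which the channel is unusually good.

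The next result shows that~\eqref{eq:R1} does not rest on the side information of our model.

\begin{proposition}\label{prop:nofb}
In the setting of Theorem~\ref{thm:main}, suppose also that $R=1$ and $\ln(1/\eps)=o(\ln N)$. Then~\eqref{eq:R1} is attained by a scheme in which, apart from common randomness, the encoder sees only $X_t$ and the monitor sees only the past channel outputs.
\end{proposition}

Finally, we hold $\alpha$ fixed.

\begin{theorem}\label{thm:fixed}
Fix $W$ and $\alpha\in(0,1)$. There is a constant $K$ such that, for all sufficiently large $N$ and all $R\in(0,1]$,
\begin{equation}
\frac1K\min\Big\{N,\ \frac{(N/\ln N)^\gamma}{R}\Big\}\le J^*\le K\min\Big\{N,\ \frac{N^\gamma}{R}\Big\}.
\end{equation}
If $\alpha<\alpha_c$, then $N/K\le J^*\le N$.
\end{theorem}

In~\cite{harq}, transmission is useless when $\alpha\le1/N$, a region that disappears as $N$ grows. There, one packet can carry a whole source value. Over a fixed channel, communication gains at most a constant factor in the entire region $\alpha<\alpha_c$. For $\alpha>\alpha_c$ and fixed $R$, it gains a power of $N$.

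\section{Proofs of the Structural Results}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:ideal}}

Condition on the time $h$ of the first change, which has density $e^{-h}$. If $h>x$, then $B_x=x$. Otherwise $B_x=h+B_x'$, where $B_x'$ is an independent copy of $B_x$. All moments are finite, since the number of restarts is geometric. Therefore
\[
EB_x=(1-e^{-x})(1+EB_x),\qquad
EB_x^2=2\psi(x)(1+EB_x)+(1-e^{-x})EB_x^2 ,
\]
which gives the two moments. The variance is $e^{2x}-2xe^x-1$. It is at most $(e^x-1)^2$ because $(1-x)e^x\le1$.

Since $E(w+B_x)=L-1$, the integral of $G$ is $E(w+B_x)^2/(2L)=\Psi(x,L)$. Dropping the positive part in~\eqref{eq:Psi} gives the linear lower bound. It is exact for $d\le w+x$ because $B_x\ge x$. For $d>w+x$, the case $h>x$ contributes nothing to $G(d)$, and the remaining case gives~\eqref{eq:renewal}.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:center}}

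Write $a_z=\sum_up(u)W(z|u)^s$. By~\eqref{eq:gamma}, $\sum_za_z^{1/s}=1/\alpha$, so $q$ sums to one. Suppose that $a_z=0$ for some $z$. Moving a small mass $\theta$ to an input that reaches $z$ would gain order $\theta^{1/s}$ and lose $O(\theta)$, contrary to optimality. Hence $q>0$, and the equality in~\eqref{eq:kkt} restates the definition of $q$.

The derivative of $\sum_za_z^{1/s}$ towards the point mass at $u$ is non-positive. This means that $\sum_zW(z|u)^sa_z^{1/s-1}\le1/\alpha$. Substituting $a_z=(q(z)/\alpha)^s$ gives
\begin{equation}\label{eq:radius}
\alpha^s\sum_zW(z|u)\big(W(z|u)/q(z)\big)^{s-1}\le1,
\end{equation}
which is the inequality in~\eqref{eq:kkt}.

By~\eqref{eq:radius} and Jensen's inequality, the relative entropy of $W(\cdot|u)$ with respect to $q$ is at most $s\lambda/(s-1)=\lambda/\gamma\le C_\infty$. Thus $\sum_zW(z|u)\ln(1/q(z))$ is bounded in terms of $W$ alone. Every output is reachable, so $q$ has a positive lower bound depending only on $W$. Together with $\alpha_c<\alpha<1$, this bounds $|\xi|/s$.\hfill$\square$

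\subsection{Proof of Lemma~\ref{lem:list}}

If $\alpha>\alpha_c$, take $q$ from Lemma~\ref{lem:center}. Otherwise take $q(z)=\alpha_c\max_uW(z|u)$. Let $U_i$ be the channel inputs, and put $\Lambda_k=\prod_{i\le k}W(Z_i|U_i)/q(Z_i)$. Let $Q$ be the law under which the outputs are i.i.d.\ with distribution $q$ and independent of $(V,\omega)$. Then
\begin{equation}\label{eq:count}
E\big[\Lambda_k^{-1}\one\{V\in\mathcal L_k\}\big]\le Q(V\in\mathcal L_k)\le3m/N .
\end{equation}
Put $\zeta=1/\ln N<1$ and $a=\ln(N/(6m\ln N))$. We may assume $a>0$, since the claim is otherwise trivial. Using $1-e^{-\zeta}\ge\zeta/2$, we obtain
\begin{equation}\label{eq:sumcount}
E\big[e^{-\zeta\nu}\Lambda_\nu^{-1}\one\{\nu<\infty\}\big]\le\frac{3m}{N(1-e^{-\zeta})}\le e^{-a}.
\end{equation}

Suppose that $\gamma<1$. By~\eqref{eq:radius}, $M_k=\alpha^{sk}\Lambda_k^{s-1}$ is a non-negative supermartingale for the filtration generated by $V$, $\omega$ and the outputs, whatever the encoder. Hence $E[M_\nu\one\{\nu<\infty\}]\le1$. Since $\alpha^k=M_k^{1-\gamma}\Lambda_k^{-\gamma}$, H\"older's inequality and~\eqref{eq:sumcount} give
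\begin{equation}\label{eq:holder}
Ee^{-(\lambda+\gamma\zeta)\nu}\le e^{-\gamma a}.
\end{equation}
If $\gamma=1$, then $\alpha^k\le\alpha_c^k\le\Lambda_k^{-1}$, and~\eqref{eq:holder} follows directly from~\eqref{eq:sumcount}.

By Jensen's inequality, $E\alpha^\nu\le\exp(-\gamma a\lambda/(\lambda+\gamma\zeta))$. Finally,
\[
\frac{a\lambda}{\lambda+\gamma\zeta}\ge a-\frac{a\zeta\gamma}{\lambda}\ge a-\frac1C ,
\]
because $a\zeta\le1$ and $\lambda/\gamma\ge C$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:epoch}}

The value $V=X_r$ is uniform on $N-1$ values. Call a correct estimate a \emph{hit}. Before the first hit, all flags of the frozen run are deterministic. The estimates and actions are then functions of the outputs received since slot $r$, and the inputs are functions of these outputs and $V$. Extend these functions arbitrarily to histories that cannot occur.

To prove~\eqref{eq:epochA}, replace each idle slot by a dummy transmission whose output is ignored. Then apply Lemma~\ref{lem:list} with lists of size one. If $\alpha<\alpha_c$, the bound $\Lambda_k\le\alpha_c^{-k}$ and the first inequality in~\eqref{eq:count} give $P(\tau_r=k)\le\alpha_c^{-k}/(N-1)$. Multiplying by $\alpha^k$ and summing gives $E\alpha^{\tau_r}\le e^{-x_0}$.

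We prove~\eqref{eq:epochB} in three steps.

\emph{Step 1: removing idle slots.} Before a hit, the scheme is described by a tree whose nodes are output words $\mathbf z$. At node $\mathbf z$ the monitor shows a fixed sequence of $n(\mathbf z)\in\{1,2,\dots,\infty\}$ estimates in consecutive slots. If the sequence is finite and all of its entries are wrong, the next transmission takes place in the slot of the last entry.

Define a randomized \emph{attempt} on this tree. At each node, draw an independent copy $\Gamma$ of $H$ and test the first $\min\{\Gamma,n(\mathbf z)\}$ estimates. Stop with a hit if one of them equals $V$. Otherwise, quit if $\Gamma<n(\mathbf z)$, and transmit if $\Gamma\ge n(\mathbf z)$. Let $\nu\le\infty$ be the number of transmissions in the attempt.

The attempt survives each idle slot independently with probability $\alpha$. A slot $r+j$ with $j\le\tau_r$, preceded by $k$ transmissions of the frozen run, is thus reached with probability $\alpha^{j-k}$. It follows that
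\begin{equation}\label{eq:compress}
E\alpha^{\tau_r}=E[\alpha^\nu\one\{\text{hit}\}],\qquad
\eps Ec_r=\eps E\sum_{k<\nu}\alpha^k=1-E\alpha^\nu .
\end{equation}

\emph{Step 2: the root.} A hit at the root has probability at most $1/(\eps(N-1))$. Let $\beta$ be the probability that the attempt makes a first transmission. If $n(\emptyset)>(N-1)/2$, Markov's inequality gives $\beta\le2/(\eps(N-1))$, and~\eqref{eq:epochB} follows.

Otherwise, conditionally on a first transmission, $V$ is uniform on a set $\mathcal V$ of at least $(N-1)/2\ge N/3$ values. Under this conditioning, let $\rho_h=E[\alpha^\nu\one\{\text{hit}\}]$ and $\rho_q=E[\alpha^\nu\one\{\text{quit}\}]\le\alpha$. By~\eqref{eq:compress},
\begin{equation}\label{eq:root}
E\alpha^{\tau_r}\le\frac1{\eps(N-1)}+\beta\rho_h,\qquad
\eps Ec_r=\beta(1-\rho_h-\rho_q).
\end{equation}

\emph{Step 3: restarting.} Construct a code for a uniform message in $\mathcal V$ as follows. Run the attempt from its first transmission, and start it again whenever it quits. Before each repetition, relabel $\mathcal V$ by a fresh uniform permutation, and map the tested estimates back through this permutation. Estimates outside $\mathcal V$ are dropped.

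The relabelled messages are independent and uniform, so the repetitions are i.i.d. The total number $\nu'$ of transmissions until a hit therefore satisfies $E\alpha^{\nu'}=\rho_h/(1-\rho_q)$. Each transmission is followed by one list, whose size is bounded by a fresh copy of $H$ that we include in the common randomness. Lemma~\ref{lem:list} with $m=1/\eps$ gives $\rho_h/(1-\rho_q)\le e^{-x_2}$, that is,
\[
1-\rho_h-\rho_q\ge(e^{x_2}-1)\rho_h .
\]
Substituting this in~\eqref{eq:root} proves~\eqref{eq:epochB}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:converse}}

Let $\tilde\delta_t=0$ if the monitor has been right at some slot of the current epoch up to and including $t$. Otherwise let $\tilde\delta_t=\tilde\delta_{t-1}+1$. By induction, $\tilde\delta_t\le\delta_t$. For real $d$, put
\[
F_T(d)=\frac1T\sum_{t<T}P(\lambda\tilde\delta_t>d),\qquad F(d)=\liminf_{T\to\infty}F_T(d).
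\]
It suffices to show that $F\ge G\triangleq G_{x_1,L_1}$. We group the slots by the start $r$ of their epoch. The initial epoch, and the part of the last epoch beyond $T$, each have mean length at most $1/\eps$. They account for the $O(1)$ terms below.

\emph{Step 1: a linear bound.} We have
\[
\sum_{t<T}P(\tilde\delta_t=0)=\sum_{r=1}^{T-1}E\sum_{j\ge\tau_r}\eps\alpha^j+O(1)=\sum_{r=1}^{T-1}E\alpha^{\tau_r}+O(1),
\qquad
\sum_{t<T}Ey_t\ge\sum_{r=1}^{T-1}\eps Ec_r-O(1).
\]
Proposition~\ref{prop:epoch} and the resource constraint give $\limsup_T(1-F_T(0))\le1/L_1$.

For $k\ge1$, the event $\tilde\delta_t=k$ requires $\tilde\delta_{t-k}=0$ and a change at slot $t-k+1$. Its probability is at most $\eps P(\tilde\delta_{t-k}=0)$. Summing over $k\le d/\lambda$ and using $\eps\le\lambda$, we obtain
\begin{equation}\label{eq:linear}
F(d)\ge1-(1+d)/L_1,\qquad d\ge0 .
\end{equation}

\emph{Step 2: a renewal inequality.} If slot $r+j$ belongs to an epoch that starts at $r$, and $j<\tau_r$, then $\tilde\delta_{r+j}=\tilde\delta_{r-1}+j+1$. Hence
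\[
TF_T(d)\ge\sum_{r=1}^{T-1}E\sum_{j<\tau_r}\eps\alpha^j\,\one\{\lambda(\tilde\delta_{r-1}+j+1)>d\}-O(1).
\]
Since $\eps\alpha^j=\int_{\lambda j}^{\lambda(j+1)}e^{-h}dh$, the inner sum is at least
\[
\int_0^{\lambda\tau_r}e^{-h}\,\one\{\lambda\tilde\delta_{r-1}+h>d\}\,dh
=\Big(e^{-(d-\lambda\tilde\delta_{r-1})_+}-\alpha^{\tau_r}\Big)_+ .
\]
The right-hand side is convex and non-increasing in $\alpha^{\tau_r}$, and $\tilde\delta_{r-1}$ is determined by the past. By Jensen's inequality and~\eqref{eq:epochA}, its conditional mean is at least
\[
\Big(e^{-(d-\lambda\tilde\delta_{r-1})_+}-e^{-x_1}\Big)_+
=\int_0^{x_1}e^{-h}\,\one\{\lambda\tilde\delta_{r-1}>d-h\}\,dh .
\]
Summing over $r$ and applying Fatou's lemma gives
\begin{equation}\label{eq:superrenewal}
F(d)\ge\int_0^{x_1}e^{-h}F(d-h)\,dh .
\end{equation}

\emph{Step 3: comparison.} Let $w=L_1-e^{x_1}$ and $\theta=\sup_{d\ge0}(G(d)-F(d))_+\le1$. For $d\le w+x_1$, Lemma~\ref{lem:ideal} and~\eqref{eq:linear} give $G(d)\le F(d)$. For larger $d$, \eqref{eq:renewal} and~\eqref{eq:superrenewal} give $G(d)-F(d)\le(1-e^{-x_1})\theta$. Thus $\theta=0$, which proves~\eqref{eq:dominance}.

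The first bound in~\eqref{eq:lower} follows from $f(\delta)=\sum_k(f(k+1)-f(k))\one\{\delta>k\}$ and Fatou's lemma. The second follows from $\lambda\sum_kG(\lambda k)\ge\int_0^\infty G$. We used $x_1$ only through~\eqref{eq:epochA}, so the last assertion holds as well.\hfill$\square$

\section{Numerical Results}\label{sec:numerical}

This section evaluates the formulas and involves no simulation. The exponent $\gamma$ can be found by bisection in~\eqref{eq:gamma}, with the concave maximization~\eqref{eq:renyi} at each step. For the binary erasure channel (BEC) with erasure probability $1/2$, it is $\min\{1,\log_2(2/\alpha-1)\}$. For the binary symmetric channel (BSC) with crossover probability $0.11$, equation~\eqref{eq:gamma} becomes $2^\gamma(0.89^s+0.11^s)^{1/s}=1/\alpha$ with $s=1/(1-\gamma)$.

\begin{table}[h]
\centering
\caption{Growth exponent in $N$ of the minimum average AoII, for fixed $\alpha$ and $R$.}
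\label{tab:gamma}
\begin{tabular}{l|cccc|c}
 & $\alpha=0.9$ & $\alpha=0.8$ & $\alpha=0.7$ & $\alpha=0.6$ & $\alpha_c$\\\hline
BSC$(0.11)$ & 0.26 & 0.48 & 0.68 & 0.91 & 0.56\\
BEC$(1/2)$ & 0.29 & 0.58 & 0.89 & 1 & 0.67\\
Prediction $\min\{1,\lambda/C\}$ & 0.30 & 0.64 & 1 & 1 & --
\end{tabular}
\end{table}

Both channels have a capacity of about half a bit, yet Table~\ref{tab:gamma} shows that their minimum AoII differs by a power of $N$. At $\alpha=0.6$, communication over the BEC gains only a constant factor, while the BSC still reduces the order of growth. The last row gives the exponent that one would predict from Shannon capacity alone.

Formula~\eqref{eq:main} also gives the price of the resource constraint. Its leading term does not depend on $R$ for $R\ge1-N^{-\gamma}$. This point decreases as $\alpha$ grows, in qualitative agreement with the saturation seen in the simulations of~\cite{harq}. When $N^\gamma\to\infty$, a fixed budget $R$ multiplies the unconstrained minimum by a factor tending to $(R+1/R)/2$. Halving the full budget then raises the average AoII by only a quarter.

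\section{Conclusion}\label{sec:conclusion}

We minimized the AoII of a large symmetric Markov source jointly over the code, the estimator and the schedule, with silence not used to encode values. For fixed $R$ and $(1-\alpha)\ln\ln N\to0$, the minimum has an asymptotic closed form governed by a R\'enyi capacity. A threshold HARQ architecture of the kind studied in~\cite{harq} attains it when equipped with a suitable code and decoding score.

Several questions remain open. For fixed $\alpha\ge\alpha_c$, our bounds differ by up to a factor of order $(\ln N)^\gamma$. For $R<1$, we have not determined the gain from encoding values in the idle pattern. Theorem~\ref{thm:converse} applies to exponential penalties, but we do not claim that it is tight for them. Efficient codes and asymmetric sources are also left for future work.

\appendix

\subsection{A First-Passage Lemma}

Let $\alpha>\alpha_c$, and let $(U_i,Z_i)$ be i.i.d.\ with law $p(u)W(z|u)$. For $\ell>0$, define
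\[
S_j=\sum_{i\le j}\xi(U_i,Z_i),\qquad\tau=\inf\{j:S_j\ge\ell\},\qquad
\rho_0=E\alpha^\tau,\qquad\phi=E\sum_{j<\tau}(j+1)\alpha^j .
\]
For $H$ independent of $\tau$ and $D_0=\min\{\tau,H\}$, summing tail probabilities gives
\begin{equation}\label{eq:D0}
P(\tau<H)=\rho_0,\qquad ED_0=\frac{1-\rho_0}{\eps},\qquad
E\frac{D_0(D_0+1)}2=\phi,\qquad E[H\one\{H\le\tau\}]=\eps\phi .
\end{equation}
We write $\|\cdot\|_m$ for the $m$-th moment norm. In the regime of Theorem~\ref{thm:main} we have $\eps\sim\lambda\to0$, $\gamma=\Theta(\lambda)$, $\gamma\ln\ln N\to0$ and $\lambda=o(x)$. It suffices to prove each asymptotic claim along subsequences on which $x$ converges in $[0,\infty]$.

\begin{lemma}\label{lem:passage}
We have $e^{-\gamma(\ell+sK_W)}\le\rho_0\le e^{-\gamma\ell}$. In the regime of Theorem~\ref{thm:main}, suppose that $\ell\sim\ln N$ and $\gamma(\ell-\ln N)\to0$. Then
\[
\rho_0\sim e^{-x},\qquad1-\rho_0\sim1-e^{-x},\qquad\eps^2\phi\le(1+o(1))\psi(x),
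\]
and $\eps\|\tau\|_m=O(x)$ for every fixed $m\ge1$.
\end{lemma}

\begin{proof}
By~\eqref{eq:kkt}, $\tilde P(u,z)=p(u)q(z)e^{\xi(u,z)}$ is a distribution. By~\eqref{eq:xi}, on the common support of the two laws,
\begin{equation}\label{eq:tilt}
\alpha\,p(u)W(z|u)=\tilde P(u,z)e^{-\gamma\xi(u,z)} .
\end{equation}
In particular $Ee^{\gamma\xi}=1/\alpha$, so $\xi$ is not identically zero on this support. The mean of $\xi$ under $\tilde P$ is the relative entropy of $\tilde P$ with respect to $p\times q$, and is therefore positive. Hence $\tau$ is finite under $\tilde P$, and~\eqref{eq:tilt} gives $\rho_0=\tilde Ee^{-\gamma S_\tau}$. The first claim follows from $\ell\le S_\tau\le\ell+sK_W$.

In the stated regime, both $\gamma\ell$ and $\gamma(\ell+sK_W)$ equal $x+o(\min\{1,x\})$. This proves the two equivalences.

The increments are now uniformly bounded. Expanding $Ee^{\gamma\xi}=e^\lambda$ gives $E\xi=\lambda/\gamma+O(\gamma)$, which is bounded away from zero. Fix $\theta\in(0,1)$. By Hoeffding's inequality and its maximal form, there is $c>0$ such that
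\[
P\big(\tau\le(1-\theta)\ell/E\xi\big)\le e^{-c\ell},\qquad
P(\tau>j)\le e^{-cj}\ \text{ for }j\ge(1+\theta)\ell/E\xi .
\]
Thus $\|\lambda\tau/x-1\|_m\to0$ for every $m$, which gives the moment bound.

Finally, $\eps^2\phi=E[1-\alpha^\tau-\eps\tau\alpha^\tau]\le1$. This settles the case $x\to\infty$, where $\psi(x)\to1$. For bounded $x$, use $0\le\psi'(h)\le h$ and $\lambda-\eps\le\lambda^2/2$ to get
\[
\eps^2\phi=E\psi(\lambda\tau)+(\lambda-\eps)E[\tau\alpha^\tau]
\le\psi(x)+\tfrac12E|\lambda^2\tau^2-x^2|+\tfrac12\lambda^2E\tau=\psi(x)+o(x^2).
\]
Since $\psi(x)=\Theta(x^2)$ for bounded $x$, the proof is complete.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $b=e^x-1$. Then $b\le L-1\le b/R$ and $\lambda=o(b)$. By Lemma~\ref{lem:ideal}, $\Psi(x,L)=\Theta(b^2/L)$.

\emph{Step 1: the lower bound.} By~\eqref{eq:xm}, $x_1=x-o(\min\{1,x\})$, so $e^{x_1}=e^x+o(b)$. We claim that $L_1=L+o(b)$.

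If $x\to0$, the second entry in~\eqref{eq:L1} is absent or at least $R/b\to\infty$. Then $L_1=e^{x_1}$ and $L=e^x$ for large $N$. If $x$ is bounded away from zero, then $1/\eps=O(\ln N)$. It follows that $x_2=x-o(1)$ and $b/(\eps N)\to0$. The second entry is then $(1+o(1))R/b$, and the claim holds again.

The function $e^{2x}-2xe^x-1$ has derivative $2e^{2x}\psi(x)$, which is at most $2b^2$ on $[x_1,x]$. Its values at $x_1$ and $x$ thus differ by $o(b^2)$. Therefore $\Psi(x_1,L_1)\sim\Psi(x,L)$, and Theorem~\ref{thm:converse} gives the lower bound in~\eqref{eq:main}.

\emph{Step 2: the rounds.} The rounds of $\pi_\eta$ are i.i.d. Let $D$ be the number of transmissions in a round and $\rho$ its success probability. Continue a round forever with the source frozen, and let $H$ be the independent time until the next change. The score of the true value first reaches $\ell$ at a time distributed as $\tau$.

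Condition on $H$, the true codeword and the outputs. For each wrong $v$, the equality in~\eqref{eq:kkt} makes $e^{S_j(v)}$ a non-negative martingale of mean one. By Ville's inequality and the union bound, some wrong score ever reaches $\ell$ with conditional probability at most $Ne^{-\ell}=\eta$. Outside that event, $D=D_0$ and the round succeeds exactly when $\tau<H$. In all cases $D\le D_0$, and success implies $\tau<H$. By~\eqref{eq:D0},
\begin{equation}\label{eq:round}
\begin{gathered}
(1-\eta)\rho_0\le\rho\le\rho_0,\qquad(1-\eta)ED_0\le ED\le ED_0,\\
ED^2\le2\phi,\qquad E[D\one\{\text{failure}\}]\le\eps\phi+\eta ED_0 .
\end{gathered}
\end{equation}

The length of the $i$-th round is independent of the event that the earlier rounds failed. Minkowski's inequality therefore gives, for $m\ge1$,
\begin{equation}\label{eq:Bm}
\|B\|_m\le\|D\|_m\sum_{i\ge0}(1-\rho)^{i/m}\le\frac{m\|D\|_m}{\rho}.
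\end{equation}
Conditioning on the first round and using~\eqref{eq:round},
\begin{equation}\label{eq:B2}
EB=\frac{ED}{\rho},\qquad
EB^2=\frac{ED^2+2E[D\one\{\text{failure}\}]\,EB}{\rho}
\le\frac{2\phi(1+\eps EB)}{\rho}+\frac{2\eta}{1-\eta}(EB)^2 .
\end{equation}
Relations~\eqref{eq:round}--\eqref{eq:B2} hold for all $\alpha>\alpha_c$ and $\eta\in(0,1)$.

\emph{Step 3: the upper bound.} Lemma~\ref{lem:passage} applies to $\ell=\ln N+\ln\ln N$. It gives $\eps EB\sim b$ and $\eps^2EB^2\le2e^{2x}\psi(x)+o(b^2)$. Hence
\[
\eps^2\operatorname{Var}B\le e^{2x}-2xe^x-1+o(b^2).
\]
Between two successes, $\delta_t'$ is zero for $1/\eps$ slots on average and then takes the values $1,\dots,Y$, where $Y=A+B$. Put
\[
L'=1+\eps EY=\max\{1+\eps EB,\ \eps EB/R\}=L+o(b).
\]
By the renewal--reward theorem, the time average $J'$ of $\delta'_t$ satisfies
\begin{equation}\label{eq:Jprime}
\eps J'=\frac{\eps^2E[Y(Y+1)]}{2L'}
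=\frac{(L'-1)^2+\eps^2\operatorname{Var}B+\eps^2\operatorname{Var}A+\eps(L'-1)}{2L'} .
\end{equation}
Since $\operatorname{Var}A\le1/4$ and $\eps=o(b)$, this is at most $(1+o(1))\Psi(x,L)$. As $J^*\le J(\pi_\eta)\le J'$, part (i) follows.

\emph{Step 4: other penalties.} Let $G=G_{x_1,L_1}$. The long-run fraction of slots with $\lambda\delta_t'>d$ is
\[
\bar F(d)=\eps E\big(Y-\lfloor d/\lambda\rfloor\big)_+/L' .
\]
Theorem~\ref{thm:converse} gives $\bar F\ge G$. By Steps~1 and~3,
\begin{equation}\label{eq:area}
\int_0^\infty(\bar F-G)=\lambda J'-\Psi(x_1,L_1)=o(b^2/L).
\end{equation}
For $h\ge0$ we have $\bar F(d+h)\ge\bar F(d)-(h+\eps)/L'$, while $G$ is non-increasing. A gap $\bar F(d)-G(d)=\theta$ therefore contributes at least $(L'\theta-\eps)_+^2/(2L')$ to~\eqref{eq:area}. It follows that
\begin{equation}\label{eq:sup}
\sup_{d\ge0}\big(\bar F(d)-G(d)\big)=o(b/L).
\end{equation}

Next, $\eps\|D\|_m\le\eps\min\{\|H\|_m,\|\tau\|_m\}=O(1-e^{-x})$. By~\eqref{eq:Bm} and $\eps A\le L'-1+\eps$, we get $\eps\|Y\|_m=O(b)$ for every fixed $m$. Since $(Y-k)_+\le Y^{m+1}/k^m$, there are constants $K_m$ such that
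\begin{equation}\label{eq:tail}
\bar F(d)\le K_m\,(b/L)(b/d)^m\qquad\text{for }d\ge b .
\end{equation}

Let $k_0=\lceil b/\lambda\rceil$, and choose $m$ with $2^m>K_f$. By renewal--reward and~\eqref{eq:lower},
\[
J_f(\pi_\eta)-J_f^*\le\sum_{k\ge0}\big(f(k+1)-f(k)\big)\big(\bar F(\lambda k)-G(\lambda k)\big).
\]
Fix $i\ge0$. Use~\eqref{eq:sup} for $k<2^ik_0$, and use~\eqref{eq:tail} on each block $2^jk_0\le k<2^{j+1}k_0$ with $j\ge i$. The sum is at most
\[
f(k_0)\frac bL\Big(o(1)K_f^i+K_mK_f\sum_{j\ge i}(K_f2^{-m})^j\Big).
\]
Letting $N\to\infty$ and then $i\to\infty$ shows that $J_f(\pi_\eta)-J_f^*=o(f(k_0)b/L)$.

On the other hand, $\lambda k\le b/2$ for all $k<\lceil k_0/2\rceil$. By~\eqref{eq:lower} and the linear bound of Lemma~\ref{lem:ideal},
\[
J_f^*\ge f(\lceil k_0/2\rceil)\,G(b/2)\ge\frac{f(k_0)}{K_f}\Big(\frac12-o(1)\Big)\frac bL .
\]
This proves part (ii).\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:nofb}}

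Take $\eta=\eps^3/\ln N$ and $\ell=\ln(N/\eta)$. Lemma~\ref{lem:passage} applies, because $\ln(1/\eps)=o(\ln N)$ and $\gamma\ln(1/\eps)\to0$. Draw independent symbols $u_t(v)$ of law $p$, and send $u_t(X_t)$ in every slot $t$. Let $Z_t$ be the output of that slot.

A pair $(r,v)$ has \emph{fired} before slot $t$ if $\sum_{i=r}^{t'}\xi(u_i(v),Z_i)\ge\ell$ for some $r\le t'<t$. At slot $t$ the monitor shows the value of a fired pair with the largest $r$. Ties, and the case in which no pair has fired, are resolved arbitrarily.

Consider an epoch with start $r$, value $V$ and length $H$. The pair $(r,V)$ needs $\tau$ outputs to fire, where $\tau$ is defined in the frozen continuation. Call the epoch \emph{spoiled} if some pair $(r',v)$ with $r'\ge r$ and $v\ne V$ fires using only outputs of this epoch. By Ville's inequality, this has probability at most $\eta H$ given $H$ and $\tau$. Call the epoch \emph{good} if $\tau<H$ and it is not spoiled, and \emph{bad} otherwise. In a good epoch the monitor is right in slots $r+\tau,\dots,r+H-1$, whatever happened earlier.

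Bound the AoII from above by counting only these slots as correct. Let $D=\tau$ in a good epoch and $D=H$ in a bad one, and let $\rho_g$ be the probability that an epoch is good. The triples $(H,D,\one\{\text{good}\})$ of successive epochs are i.i.d. An epoch entered with age $a$ costs $aD+D(D+1)/2$ and passes on the age $(a+H)\one\{\text{bad}\}$. The renewal--reward theorem, with renewals at the ends of good epochs, gives
\begin{equation}\label{eq:nofb}
\eps J(\pi)\le\frac{\eps E[H\one\{\text{bad}\}]\cdot\eps ED}{\rho_g}+\eps^2E\frac{D(D+1)}2 .
\end{equation}

By~\eqref{eq:D0} and the bounds $EH^2\le2/\eps^2$ and $EH^3\le6/\eps^3$,
\[
\eps E[H\one\{\text{bad}\}]\le\eps^2\phi+\frac{2\eta}\eps,\qquad
\eps ED\le1-\rho_0+\frac{2\eta}\eps,\qquad
\eps^2E\frac{D(D+1)}2\le\eps^2\phi+\frac{6\eta}\eps .
\]
Here $\eta/\eps=o(\eps^2)=o(\psi(x))$, and $\psi(x)\le1-e^{-x}$. Moreover,
\[
\rho_g\ge\rho_0-\eta E[H\one\{\tau<H\}]=\rho_0-\eta E[\alpha^\tau(\tau+1/\eps)].
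\]
Concavity of $-h\ln h$ gives $E[\tau\alpha^\tau]\le\rho_0\ln(1/\rho_0)/\lambda=O(\rho_0\ln N)$. Hence $\rho_g\ge(1-o(1))\rho_0$. By Lemma~\ref{lem:passage}, the right-hand side of~\eqref{eq:nofb} is at most
\[
(1+o(1))\big(\psi(x)(e^x-1)+\psi(x)\big)=(1+o(1))(e^x-1-x),
\]
which matches~\eqref{eq:R1}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:fixed}}

All constants here depend only on $W$ and $\alpha$. Both $e^{x_1}$ and $e^{x_2}$ are $\Theta((N/\ln N)^\gamma)$. For large $N$, \eqref{eq:L1} gives $L_1\ge2$ and
\[
L_1\ge\frac12\min\Big\{\frac{e^{x_2}-1}{R},\ \frac{\eps(N-1)}3\Big\}.
\]
Since $\Psi(x_1,L_1)\ge(L_1-1)^2/(2L_1)\ge L_1/8$, Theorem~\ref{thm:converse} proves the lower bound. If $\alpha<\alpha_c$, using $x_0$ in place of $x_1$ gives $L_1\ge(N-1)(1-\alpha/\alpha_c)$, and hence $J^*\ge N/K$.

For the upper bound, never transmitting and guessing uniformly at random in every slot gives $E\delta_t\le N-1$. This also settles the case $\gamma=1$.

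For $\alpha>\alpha_c$, use $\pi_{1/2}$. By Lemma~\ref{lem:passage} and~\eqref{eq:round}, $EB\le2/(\eps\rho_0)=O(N^\gamma)$. Since $1\le D\le H$, \eqref{eq:Bm} gives $\|B\|_2\le2\|H\|_2EB$, and therefore $\|Y\|_2=O(EY)$. Finally, $EY\le EB/R$, so the first expression in~\eqref{eq:Jprime} yields
\[
J(\pi_{1/2})\le\frac{EY^2}{EY}=O(N^\gamma/R).
\]
This completes the proof.\hfill$\square$

\end{document}
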